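\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Which Decay Laws Are Possible in a Chaotic System\\ with Many Open Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A superposition of overlapping resonances need not decay exponentially. We
determine which positive, absolutely continuous survival probabilities can be
produced by choosing the initial state. The model has Gaussian decay amplitudes,
real or complex, and $M\to\infty$ channels with finitely many distinct
transmission coefficients. The states lie in an energy window of uniform level
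density, and the times are of the order of the Weisskopf time. A decay law is
attainable if and only if the solution of one scalar differential equation does
not exceed unity. The system enters this equation only through the quantile
function of the known limiting distribution of resonance widths. Sharp bounds on
the survival probability and on the mean lifetime follow. At perfect coupling the
supremum of the mean lifetime is $e$ Weisskopf times, when the limit $M\to\infty$
is taken before that of long observation time. More generally, we find all
attainable time profiles of the incoming and outgoing fluxes in finitely many
groups of channels.
\end{abstract}
\maketitle

\section{Introduction}

The decay of a chaotic system with $M$ open channels is generated by the effective
Hamiltonian ${\cal H}=H-\frac i2AA^\dagger$ \cite{SZ,FS,Review}. Sokolov
\cite{Sokolov} asked whether this decay can be understood as a mixture of
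exponentials, and what it has to do with the widths of the resonances. He solved
the problem for the ensemble-averaged decay law of a perfectly coupled system
without time-reversal symmetry. The widths control that law after the Heisenberg
time $t_H$. For $M\gg1$, however, the decay is practically over by then. It follows
a single exponential with the Weisskopf rate, although the widths are broadly
distributed. The averaged norm leakage behaves in the same way \cite{SS}.

Averaging removes the dependence on the initial state. This dependence can be
strong, since the interference of resonances can delay or hasten the decay
\cite{FrSh,Miyamoto}. In wave scattering the state can be selected by shaping the
incoming wave. The limits of such control have been studied for one quadratic
observable at a time. Examples are the proper delay times at a fixed energy
\cite{BFB,Durand}, and the singular values of a product of independent truncated
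unitary matrices \cite{Beenakker}. Time-dependent tasks have been treated by
singular value decomposition of measured matrices and by effective
Marchenko--Pastur laws \cite{Shaping}. These results do not say whether a
prescribed function of time is the decay law of some state.

Which functions are, then, the decay laws of a chaotic system? Do the widths
restrict them before the Heisenberg time? We answer both questions for $M\to\infty$
and times of order $t_H/M$, in the Gaussian model and the energy windows specified
in Sec.~\ref{sec:results}. For equivalent channels the answer is as follows.
Measure time in units of $t_H/M$, and let $\Gamma(\alpha)$ be the width exceeded by
a fraction $\alpha$ of the resonances. A state with the instantaneous decay rate
$\gamma(t)$ exists exactly as long as the solution of
\begin{equation}\label{intro}
\frac{d\alpha}{dt}=\Bigl(1-\sqrt{\gamma(t)/\Gamma(\alpha)}\Bigr)^2,\qquad\alpha(0)=0,
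\end{equation}
does not exceed $1$. Thus the whole width distribution matters already on the scale
of the Weisskopf time.

The proof uses strong asymptotic freeness \cite{Male,FSW}, which was applied to
numerical ranges in \cite{Range}. It leads to a problem in a Fock space. There we
split vectors according to their first tensor factor, a device familiar from norm
computations for free operators \cite{Lehner}. The new step is to recognize the
limit as a transport equation, in which one number controls the entire evolution.

\section{Attainable decay laws}\label{sec:results}

Let $H=\operatorname{diag}(E_1,\dots,E_N)$, with $N$ and the levels depending on
$M$. The channels form a fixed number $k$ of groups, of sizes $M_c$ with
$M_c/M\to\mu_c>0$. The entries of the $N\times M$ matrix $A$ are independent
centered Gaussian variables, either all real or all circular complex. Their
variance in group $c$ is $4\kappa_c/M$, with $\kappa_c>0$ fixed. The reflection
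amplitudes and the transmission coefficients are
\[
r_c=\frac{1-\kappa_c}{1+\kappa_c},\qquad T_c=1-r_c^2\in(0,1].
\]
The mean level spacing is $2\pi/M$, so that the unit of time is $t_H/M$. Precisely,
we assume throughout that there are sequences $L_M\to\infty$ and $W_M$, with
$L_M=o(W_M)$ and $\ln W_M=o(M)$, such that
\begin{equation}\label{hyp}
\sup_{|E|\le W_M}\Bigl|\frac1M\Tr\frac1{E+z-H}+\frac i2\Bigr|\longrightarrow0
\qquad\text{whenever }\im z>0 .
\end{equation}
Nothing is assumed about the level correlations. Write $\Pi_L$ for the projection
onto the levels in $[-L,L]$. By a \emph{state} we mean a unit vector in the range
of $\Pi_{L_M}$. It may be chosen with full knowledge of $A$.

The standard random matrix model is included. Let $H$ be a GOE or GUE matrix
independent of $A$, with $A$ real or complex respectively, and let
$N^\epsilon\le M=o(N)$. By the local semicircle law \cite{EYY}, (\ref{hyp}) holds in
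probability for any $W_M=o(N/M)$. After conditioning on $H$, the results apply to
any central window containing $o(N)$ levels, but many more than $M$.

Put
\begin{equation}\label{Gamma}
h_c(y)=y+\frac{1-T_c}{T_c},\qquad
\Gamma(y)=\sum_c\frac{\mu_c}{h_c(y)},\qquad y>y_*=1-\frac1{\max_cT_c}.
\end{equation}
On $(0,1]$ this is the decreasing quantile function of the known large-$M$ width
distribution \cite{Haake,FS}. For equivalent channels that distribution has the
density $\gamma^{-2}$ on $[T,T/(1-T)]$. Its lower edge
$\gamma_W=\Gamma(1)=\sum_c\mu_cT_c$ is the Weisskopf width. The proofs use only the
definition (\ref{Gamma}). For $\alpha,\gamma\ge0$ let
\begin{equation}\label{Lambda}
\Lambda(\alpha,\gamma)=\sup_{y>y_*}\,(y-\alpha)\bigl(\Gamma(y)-\gamma\bigr).
\end{equation}
For equivalent channels this equals $(1-\sqrt{\gamma/\Gamma(\alpha)})^2$.

Fix an observation time $t_0$. For a function $P$ on $[0,t_0]$ consider the distance
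\[
\inf_{\text{states }\psi_0}\ \sup_{t\le t_0}\,
\bigl|\,\|e^{-i{\cal H}t}\psi_0\|^2-P(t)\bigr| .
\]
We call $P$ \emph{attainable} if this distance tends to zero in probability as
$M\to\infty$. We call it \emph{forbidden} if the distance exceeds some fixed
$\varepsilon>0$ with probability tending to one. The last four words are
abbreviated below as w.h.p.

\begin{theorem}\label{t1}
Let $\gamma\ge0$ be integrable on $[0,t_0]$, and let $\alpha$ be the unique
solution of
\begin{equation}\label{ode}
\dot\alpha=\Lambda(\alpha,\gamma(t)),\qquad\alpha(0)=0 .
\end{equation}
The law $P(t)=\exp(-\int_0^t\gamma)$ is attainable if $\alpha(t_0)\le1$, and
forbidden otherwise.
\end{theorem}

\begin{theorem}\label{t2}
For every fixed $t$, in probability,
\begin{equation}\label{pmax}
\max_{\text{\rm states }\psi_0}\|e^{-i{\cal H}t}\psi_0\|^2\longrightarrow
\inf_{y>1}\frac y{y-1}\,e^{-\Gamma(y)t}.
\end{equation}
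Further, let
\begin{equation}\label{tmax}
t_*=\min_{y>1}\frac y{G(y)},\qquad G(y)=\sum_c\mu_c\ln(1-T_c+T_cy).
\end{equation}
For fixed $t_0$ and $\varepsilon>0$, w.h.p.\ all states satisfy
$\int_0^{t_0}\|e^{-i{\cal H}t}\psi_0\|^2dt\le t_*+\varepsilon$. If $t_0$ is large
enough, depending on $\varepsilon$, then w.h.p.\ this integral exceeds
$t_*-\varepsilon$ for some state. At perfect coupling $t_*=e$, and the limit
(\ref{pmax}) is $1$ for $t\le1$ and $te^{1-t}$ for $t\ge1$.
\end{theorem}

Both statements follow from a theorem which also describes the formation of the
state. An incoming wave $g(t)\in\mathbb C^M$ produces the outgoing wave $f(t)$
according to
\begin{equation}\label{dyn}
\dot\psi=-iH\psi+\tfrac12A(g-f),\qquad f+g=A^\dagger\psi .
\end{equation}
For $g=0$ this is $\dot\psi=-i{\cal H}\psi$. A \emph{preparation} is a pair
$(\psi_0,g)$ with $g=0$ after $t_0$. Its squared norm is $\|\psi_0\|^2+\int|g|^2$.
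It has \emph{bandwidth $L$} if $\psi_0=\Pi_L\psi_0$ and, on $[0,t_0]$, $g$ is a
combination of the functions $e^{-i\omega t}$ with
$\omega\in(2\pi/t_0)\mathbb Z\cap[-L,L]$.

A \emph{record} consists of a number $P_0\ge0$ and integrable functions
$p_c,q_c\ge0$ on $[0,t_0]$. We associate with it
\[
P(t)=P_0+\sum_c\int_0^t(p_c-q_c).
\]
The record of a preparation is $P_0=\|\psi_0\|^2$, $p_c=|g_c|^2$, $q_c=|f_c|^2$,
where the index selects the channels of group $c$. In this case (\ref{dyn}) gives
$P(t)=\|\psi(t)\|^2$. Distances between records are measured by the uniform norm of
the collection $(P_0,\int_0^tp_c,\int_0^tq_c)$. Attainable and forbidden records are
defined as above, with the infimum taken over the preparations of bandwidth $L_M$.

For vectors $g,f,\ba,\bb$ of a real Hilbert space set
\begin{equation}\label{F}
\xi=\frac{f+r_cg}{\sqrt{T_c}},\qquad\zeta=\frac{g+r_cf}{\sqrt{T_c}},\qquad
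F_c=|\xi-\ba|^2+|\zeta-\bb|^2-|\xi|^2 .
\end{equation}
Let $\sigma_c(p,q,a,b)$ be the minimum of $F_c$ over vectors in $\mathbb R^4$ with
\begin{equation}\label{constr}
|g|^2=p,\quad|f|^2=q,\quad|\ba|^2=\mu_ca,\quad|\bb|^2=\mu_cb,\quad
\langle\ba,\bb\rangle=0 .
\end{equation}
For $T_c=1$ it equals $(\sqrt p-\sqrt{\mu_cb})^2+(\sqrt q-\sqrt{\mu_ca})^2-q$. A
record is \emph{admissible} if $P=a+b$ with measurable functions $a,b\ge0$ such that
\begin{equation}\label{adm}
a(t)-a(s)\ge\int_s^t\sum_c\sigma_c(p_c,q_c,a,b)\,dt',\qquad0\le s<t\le t_0 .
\end{equation}

\begin{theorem}\label{t3}
Every admissible record is attainable. Every other record is forbidden.
\end{theorem}

As a check, take $k=1$, $T=1$, $p=q=1$ and $P$ constant. The minimum of $\sigma$
over $a+b=P$ is $1+P-2\sqrt{2P}$. This record is therefore admissible for all $t_0$
exactly when $3-2\sqrt2\le P\le3+2\sqrt2$. These are the known edges of the density
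of proper delay times \cite{BFB}.

\section{The semiclassical limit}\label{sec:limit}

Constants $C$ may depend on $t_0$ and on the couplings. By conservation of
probability, each component of a record has the form $\|Kx\|^2$, where $x$ is the
preparation and $K$ is a linear contraction. Hence the records of $x$ and $x'$
differ by at most $(\|x\|+\|x'\|)\|x-x'\|$. We use this fact without further
comment.

\subsection{Removal of distant levels}

Put $u=g-f$, $R(z)=i(z-H)^{-1}$ and $Z(z)=\frac12A^\dagger R(z)A$. In terms of the
transforms $\hat u(z)=\int_0^\infty e^{izt}u(t)\,dt$, Eq.~(\ref{dyn}) reads
\begin{equation}\label{lap}
\hat\psi=R\bigl(\psi_0+\tfrac12A\hat u\bigr),\qquad
(1+Z)\hat u=2\hat g-A^\dagger R\psi_0 .
\end{equation}
On the line $z=\omega+i$ we have $Z+Z^\dagger=A^\dagger RR^\dagger A$. Therefore
$(1+Z)^{-1}$, $(1+Z)^{-1}A^\dagger R$ and $RA(1+Z)^{-1}$ are contractions there.
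This has two immediate consequences.

First, a variation of $A$ gives
\[
\delta\hat u=-(1+Z)^{-1}\bigl(\delta A^\dagger\hat\psi
+\tfrac12A^\dagger R\,\delta A\,\hat u\bigr).
\]
For a preparation of norm at most one, $\|\psi(t)\|\le1$ and $\|u\|_{L^2}\le2$. By
Plancherel's theorem its record then satisfies
\begin{equation}\label{lip}
\operatorname{dist}\bigl(\text{record for }A,\ \text{record for }A'\bigr)
\le C\|A-A'\| .
\end{equation}

Second, let $1\le L\le W_M$. By (\ref{hyp}) there are $O(ML)$ levels in $[-L,L]$, so
$\|\Pi_LA\|\le C\sqrt L$ w.h.p. On this event every preparation of bandwidth $L$ and
norm at most one satisfies
\begin{equation}\label{tail}
|\hat g|+|A^\dagger R\psi_0|+|\hat f|+\|\hat\psi\|\le
\frac{C\sqrt L}{\operatorname{dist}(z,[-L,L])},\qquad z=\omega+i .
\end{equation}
For $\hat g$, sum the transforms of its $O(L)$ harmonics by the Cauchy--Schwarz
inequality. The bound on the second term is immediate, and the other two follow
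from (\ref{lap}).

The \emph{cut system} is obtained by replacing $A$ with $A_B=\Pi_BA$, where $B>L$.
Its quantities carry the index $B$.

\begin{lemma}\label{cut}
Fix $L$ and $\varepsilon>0$. Consider the event that the records in the full and in
the cut system differ by more than $\varepsilon$ for some preparation of bandwidth
$L$ and norm at most one. The upper limit of its probability as $M\to\infty$ tends
to zero as $B\to\infty$. Also, $\|(1-\Pi_B)R(i)A\|\le\varepsilon$ w.h.p.\ if $B$ is
large enough, depending only on $\varepsilon$ and the couplings.
\end{lemma}

\pf
We have $Z-Z_B=\frac12A^\dagger DA$ with the diagonal matrix $D=(1-\Pi_B)R(z)$.
Apply Bernstein's inequality on a net of the unit sphere \cite{Vershynin} to the
real and imaginary parts of $D$. For fixed $z=\omega+i$ this gives, w.h.p.,
\[
\|Z-Z_B\|\le C\Bigl(\frac{|\Tr D|}M+\frac{\|D\|_{HS}}{\sqrt M}+\|D\|\Bigr).
\]
By (\ref{hyp}) and Stieltjes inversion, $M^{-1}\sum_j\delta_{E_j}$ converges vaguely
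to $dE/2\pi$. Hence
\[
\frac{\Tr D}M\longrightarrow\frac12-\int_{-B}^B\frac i{z-E}\,\frac{dE}{2\pi}.
\]
This limit tends to zero as $B\to\infty$. Moreover $\|D\|_{HS}^2=\re\Tr D$, and
$\|D\|\le1/(B-|\omega|)$ for $B>|\omega|$. Thus $\|Z-Z_B\|$ is small w.h.p.\ when
$B$ is large. The last assertion follows because
$\|(1-\Pi_B)RA\|^2\le2\|Z-Z_B\|$.

The right-hand side of the second equation in (\ref{lap}) is the same in both
systems. By the resolvent identity and (\ref{tail}),
\begin{equation}\label{diff}
\|e^{-t}(u-u_B)\|_{L^2}^2\le
C_L\int\min\bigl(1,\|Z-Z_B\|\bigr)^2\frac{d\omega}{1+\omega^2}.
\end{equation}
The integral does not depend on the preparation. Its expectation tends to zero in
the stated order of limits, by dominated convergence.
\epf

\subsection{Fock space representation}\label{sec:fock}

We use the following result, proved in \cite{Male} (Theorem 1.6 and Corollary 2.3)
for the GUE and in \cite{FSW} (Sec.~4.2) for the GOE. Let $X$ be a normalized matrix
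from either ensemble. Let $D$ be a tuple of deterministic matrices for which the
normalized traces and the norms of all $*$-polynomials converge to those of a tuple
$d$ in a $C^*$-algebra with a faithful trace. Then almost surely the same is true of
$(X,D)$. The limit is $(s,d)$, where $s$ is semicircular and free from $d$. The
convergence of norms extends to matrices of fixed size whose entries are such
polynomials.

For fixed $B$, the cut system acts on
$\operatorname{Ran}\Pi_B\oplus\mathbb C^M$, whose dimension is asymptotic to
$M(1+B/\pi)$. Let $\pi_c$ project onto the channels of group $c$. We may write
\begin{equation}\label{corner}
A_B=\sum_c2\sqrt{\kappa_c}\;\Pi_BX\pi_c ,
\end{equation}
where $X$ is a GOE or GUE matrix with off-diagonal variance $1/M$. The commuting
matrices $H\Pi_B,\Pi_L,\Pi_B,\pi_c$ satisfy the hypothesis just stated, since the
levels become uniformly distributed in $[-B,B]$.

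To represent the limit, let $\mathfrak h=L^2(\mathbb R,dx)\oplus\mathbb C^k$, and let
$e_c$ be the standard basis of $\mathbb C^k$. Define
\[
{\cal F}=\mathbb C\Omega\oplus\bigoplus_{n\ge1}\mathfrak h^{\otimes n},\qquad
{\cal N}=L^2(\mathbb R)\otimes{\cal F},\qquad{\cal C}_c=e_c\otimes{\cal F}.
\]
Then ${\cal F}=\mathbb C\Omega\oplus{\cal N}\oplus\bigoplus_c{\cal C}_c$. The space
${\cal N}=L^2(\mathbb R;{\cal F})$ represents the interior, and ${\cal C}_c$
represents group $c$. Let $\pi_c$ project onto ${\cal C}_c$. On ${\cal N}$ let
$H=-i\partial_x$ act on the first factor, with spectral projections $\Pi_B$. Put
\[
J_c\psi=\sqrt{\mu_c}\,e_c\otimes\psi\quad(\psi\in{\cal N}),\qquad
\delta_B(x)=\int_{-B}^Be^{iEx}\frac{dE}{2\pi}.
\]
Thus $J_c:{\cal N}\to{\cal C}_c$ and $J_c^\dagger J_c=\mu_c$. The cut Fock system is
(\ref{dyn}) with the coupling
\begin{equation}\label{AB}
A_Bu=\sum_c2\sqrt{\kappa_c}\,\bigl(\delta_B\otimes u_c+\Pi_BJ_c^\dagger u_c\bigr),
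\qquad u_c\in{\cal C}_c .
\end{equation}

Let $\mathfrak h_B=\Pi_BL^2(\mathbb R)\oplus\mathbb C^k$ and
${\cal V}_B=\bigoplus_{n\ge1}\mathfrak h_B^{\otimes n}$. The subspace ${\cal V}_B$ is
invariant under $H$, $A_B$ and $A_B^\dagger$. On it define $\ell v=\theta\otimes v$,
where $\theta=\delta_B+\sum_c\sqrt{\mu_c}\,e_c$. For every polynomial $d$ in
$H\Pi_B,\Pi_L,\Pi_B,\pi_c$ we have $\ell^\dagger d\,\ell=\langle\theta,d\theta\rangle$.
This number is the limit of $M^{-1}\Tr d$ in the matrix model. Also
$\ell^\dagger d\,\theta=0$ in ${\cal V}_B$. These relations imply that
$s=\ell+\ell^\dagger$ is semicircular, of variance $\|\theta\|^2=1+B/\pi$, and free
from the operators $d$ in the state $\theta/\|\theta\|$ \cite{Shl}. This state is a
trace. The vector $\theta$ is cyclic, by induction on the tensor degree, so the
trace is faithful. Finally, on ${\cal V}_B$, Eq.~(\ref{AB}) is (\ref{corner}) with
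$s$ in place of $X$. The cut Fock system on ${\cal V}_B$ is therefore the limit of
the cut matrix system, for norms as well as for traces.

\subsection{The limiting transport equation}

As $B\to\infty$ the function $\delta_B$ becomes a point source. Given
$\psi_0\in{\cal N}$ and square integrable functions $g_c,f_c$ with values in
${\cal C}_c$, put
\[
v_c=\sqrt{\kappa_c}\,(g_c-f_c),\qquad v=\sum_cv_c,\qquad w=\sum_cJ_c^\dagger v_c .
\]
The solution of $(\partial_t+\partial_x)\psi=w+\delta(x)v$, and its values
$\psi_\pm$ at $x=\pm0$, are
\begin{equation}\label{transport}
\begin{gathered}
\psi(t,x)=\psi_0(x-t)+\int_0^tw(s,x-t+s)\,ds+v(t-x)\,\mathbf 1_{0<x<t},\\
\psi_-(t)=\psi_0(-t)+\int_0^tw(s,s-t)\,ds,\qquad\psi_+=\psi_-+v .
\end{gathered}
\end{equation}
Introduce
\begin{equation}\label{xizeta}
\xi_c=\pi_c\psi_-+J_c\psi,\qquad\zeta_c=\pi_c\psi_++J_c\psi .
\end{equation}
We call $(\psi,g,f)$ a \emph{trajectory} if $f_c+g_c=\sqrt{\kappa_c}(\xi_c+\zeta_c)$
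for all $c$. This condition and the identity
$\zeta_c-\xi_c=\sqrt{\kappa_c}(g_c-f_c)$ are together equivalent to the two linear
relations in (\ref{F}).

Let $\psi_>$ and $\psi_<$ be the parts of $\psi$ on $x>0$ and $x<0$. Put
$a=\|\psi_>\|^2$ and $b=\|\psi_<\|^2$. These functions are absolutely continuous, and
\begin{equation}\label{balance}
\dot a=\|\psi_+\|^2+2\re\langle\psi_>,w\rangle,\qquad
\dot b=-\|\psi_-\|^2+2\re\langle\psi_<,w\rangle .
\end{equation}
For smooth data this is integration by parts. The general case follows from the
$L^2$ continuity of (\ref{transport}). On a trajectory the sum of the two equations
is $\dot a+\dot b=|g|^2-|f|^2$. A preparation therefore has at most one trajectory,
and the continuity of records noted at the start of this section still holds.

\begin{lemma}\label{wide}
Every Fock preparation of finite bandwidth has a trajectory. For fixed $L$, the
records of the cut Fock system converge to those of the trajectories as
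$B\to\infty$, uniformly over preparations of bandwidth $L$ and norm at most one.
\end{lemma}

\pf
Here $R(z)=\int_0^\infty e^{izt}e^{-iHt}dt$, and $e^{-iHt}$ is the shift to the
right. As $B\to\infty$ we have, with all limits in norm,
\begin{equation}\label{limits}
\begin{gathered}
R\Pi_B\to R,\qquad R\delta_B\to e^{izx}\mathbf 1_{x>0},\qquad
\langle\delta_B,R\delta_B\rangle\to\tfrac12,\\
\langle\delta_B,R\,\cdot\,\rangle\to
\Bigl(\varphi\mapsto\int_0^\infty e^{izt}\varphi(-t)\,dt\Bigr).
\end{gathered}
\end{equation}
So $Z_B(z)$ converges in norm. By the argument leading to (\ref{diff}),
$e^{-t}u_B$ converges in $L^2$ to some $e^{-t}u$, uniformly over the preparations.
Put $f=g-u$ and define $\psi$ by (\ref{transport}). Taking transforms and using
(\ref{limits}), we find for $\im z>1$
\[
\sqrt{\kappa_c}\,(\hat\xi_c+\hat\zeta_c)
=\lim_{B\to\infty}\pi_cA_B^\dagger R\bigl(\psi_0+\tfrac12A_B\hat u\bigr).
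\]
By (\ref{lap}) the limit is $2\hat g_c-\hat u_c=\hat f_c+\hat g_c$.
\epf

\section{Exact solution}\label{sec:solution}

\subsection{General consideration}\label{sec:cone}

The function $\sigma_c$ is continuous on $[0,\infty)^4$ and homogeneous of degree
one. It is subadditive, as one sees by taking orthogonal sums of the vectors in
(\ref{constr}). Hence it is convex, and the admissible records form a convex cone.
We also have
\[
-C(p+q)\le\sigma_c\le C(p+q+a+b).
\]

For $p=0$ we have $\zeta=r_c\xi$, so that
$F_c=r_c^2|\xi|^2+\mu_cP-2\langle\xi,\ba+r_c\bb\rangle$ with $P=a+b$. The minimum is
reached when $\xi$ is parallel to $\ba+r_c\bb$. With $a=\alpha P$ and $q=\gamma_cP$
this gives
\begin{equation}\label{sigma0}
\sigma_c=P\Bigl[\bigl(\sqrt{\mu_c}-\sqrt{\gamma_ch_c(\alpha)}\bigr)^2
-\alpha\gamma_c\Bigr].
\end{equation}
In particular, for a constant $\alpha\in(0,1]$ the exponential record
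\begin{equation}\label{exprec}
p_c=0,\qquad q_c=\mu_cP/h_c(\alpha),\qquad P=P_0e^{-\Gamma(\alpha)t}
\end{equation}
is admissible. Condition (\ref{adm}) allows $a$ to jump upwards. Any admissible
record can therefore be prolonged, by (\ref{exprec}) with $\alpha=1$.

\begin{lemma}\label{closed}
A record which is a limit of admissible records is admissible.
\end{lemma}

\pf
Let $a_n,b_n$ belong to the approximating records. The functions
$a_n+C\sum_c\int_0^t(p_{c,n}+q_{c,n})$ are bounded and nondecreasing. By Helly's
theorem, $a_n\to a$ pointwise along a subsequence, with $0\le a\le P$. Divide
$[s,t]$ into equal intervals $I$. Jensen's inequality gives
\[
a_n(t)-a_n(s)\ge\sum_I\sum_c\sigma_c
\Bigl(\int_Ip_{c,n},\int_Iq_{c,n},\int_Ia_n,\int_Ib_n\Bigr).
\]
Let $n\to\infty$, and then refine the division. The piecewise averages converge in
$L^1$, and $\sigma_c$ is continuous with linear growth. This yields (\ref{adm}).
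\epf

\begin{lemma}\label{nec}
The record of every trajectory is admissible.
\end{lemma}

\pf
The vectors $\ba=J_c\psi_>$ and $\bb=J_c\psi_<$ are orthogonal, with squared norms
$\mu_ca$ and $\mu_cb$. For orthogonal $\ba,\bb$ we have the identity
\begin{equation}\label{ident}
F_c=|\zeta-\ba-\bb|^2+2\re\langle\ba,\zeta-\xi\rangle .
\end{equation}
By (\ref{xizeta}), $\pi_c\psi_+=\zeta_c-\ba-\bb$ and $v_c=\zeta_c-\xi_c$. Hence
(\ref{balance}) gives
\[
\dot a=\Bigl\|\Bigl(1-\sum_c\pi_c\Bigr)\psi_+\Bigr\|^2+\sum_cF_c\ \ge\ \sum_c\sigma_c .
\]
\epf

\subsection{Construction of the state}

\begin{lemma}\label{suf}
Every admissible record is a limit of records of trajectories.
\end{lemma}

\pf
Prolong the record and average its forward time shifts with a narrow smooth weight.
By convexity it remains admissible. Then add a small multiple of (\ref{exprec})
with $\alpha=\frac12$. We may thus assume that $p_c,q_c,a,b$ are smooth and that
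$a,b>0$ on $[0,t_0]$. We show that such a record belongs exactly to a trajectory.
Put $\nu=\dot a-\sum_c\sigma_c\ge0$.

The minimum defining $\sigma_c$ is reached with $g$ and $f$ in the plane of $\ba$
and $\bb$. This follows from a standard rank argument \cite{Pataki}. The function
$F_c$ is linear in the Gram matrix of the four vectors, and (\ref{constr}) imposes
five linear conditions on this matrix. The minimum is reached at an extreme point
of the resulting compact convex set. If this point had rank at least three, the
symmetric matrices supported on its range would form a space of dimension at least
six. A nonzero one would preserve all five conditions, contrary to extremality.

We can therefore choose bounded measurable real functions of time such that
\begin{equation}\label{plane}
\xi_c=\xi_c'\ba+\xi_c''\bb,\qquad\zeta_c=\zeta_c'\ba+\zeta_c''\bb
\end{equation}
is a minimizer at each time. Put
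\[
\lambda'=\sum_c\mu_c(\zeta_c'-\xi_c'),\qquad
\lambda''=\sum_c\mu_c(\zeta_c''-\xi_c'').
\]

We define an affine map $\Phi$ on $C([0,t_0];{\cal N})$. Given a path $\tilde\psi$,
insert $\ba=J_c\tilde\psi_>$ and $\bb=J_c\tilde\psi_<$ in (\ref{plane}), and set
\[
\psi_+=\sqrt\nu\,\Omega+\sum_c(\zeta_c-J_c\tilde\psi),\qquad
\psi_-=\sqrt\nu\,\Omega+\sum_c(\xi_c-J_c\tilde\psi).
\]
On $x>0$ solve $(\partial_t+\partial_x)\psi=\lambda'\psi$ forward in time, with the
boundary value $\psi_+$ and a fixed initial vector of squared norm $a(0)$. On $x<0$
solve $(\partial_t+\partial_x)\psi=\lambda''\psi$ backward in time, with the boundary
value $\psi_-$ and a fixed final vector of squared norm $b(t_0)$. Both problems are
solved along characteristics. The result is $\Phi\tilde\psi$.

Call $(\|\psi_>\|^2,\|\psi_<\|^2)$ the profile of a path. Let $\tilde\psi$ have the
profile $(\tilde a,\tilde b)$. The vectors $\Omega$, $J_c\tilde\psi_>$ and
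$J_c\tilde\psi_<$ are mutually orthogonal. So the profile $(a^*,b^*)$ of
$\Phi\tilde\psi$ satisfies
\begin{equation}\label{profile}
\begin{aligned}
\dot a^*&=2\lambda'a^*+\nu+\sum_c\mu_c
\bigl[(\zeta_c'-1)^2\tilde a+(\zeta_c''-1)^2\tilde b\bigr],& a^*(0)&=a(0),\\
\dot b^*&=2\lambda''b^*-\nu-\sum_c\mu_c
\bigl[(\xi_c'-1)^2\tilde a+(\xi_c''-1)^2\tilde b\bigr],& b^*(t_0)&=b(t_0).
\end{aligned}
\end{equation}
Thus $(a^*,b^*)=(a_0,b_0)+{\cal M}(\tilde a,\tilde b)$. Here $a_0,b_0$ are strictly
positive continuous functions, and the linear operator ${\cal M}$ preserves
positivity. The linear part of $\Phi$ transforms profiles by ${\cal M}$ alone.

The prescribed pair $(a,b)$ is a fixed point of (\ref{profile}). The first equation
is the definition of $\nu$, by (\ref{ident}). The second follows from the first,
because
\[
p_c-q_c=|\zeta_c|^2-|\xi_c|^2
=|\zeta_c-\ba-\bb|^2-|\xi_c-\ba-\bb|^2+2\langle\ba+\bb,\zeta_c-\xi_c\rangle .
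\]
It follows that ${\cal M}(a,b)\le\vartheta\,(a,b)$ for some $\vartheta<1$. Hence
$\Phi$ is a contraction in the norm
$\sup_t\max\bigl(\|\psi_>\|/\sqrt a,\ \|\psi_<\|/\sqrt b\bigr)$, and it has a fixed
point $\psi$. For the same reason (\ref{profile}) has only one fixed point. The
profile of $\psi$ is therefore $(a,b)$.

For this path (\ref{xizeta}) holds, and
\[
\psi_+-\psi_-=\sum_c(\zeta_c-\xi_c),\qquad
\sum_cJ_c^\dagger(\zeta_c-\xi_c)=\lambda'\psi_>+\lambda''\psi_< .
\]
Define $g_c,f_c$ from $\xi_c,\zeta_c$ by (\ref{F}). Then $(\psi,g,f)$ is a trajectory.
The vectors $g_c,f_c$ are the same combinations of $\ba,\bb$ as in the minimizer,
and $\ba,\bb$ have the same Gram matrix. Hence $|g_c|^2=p_c$ and $|f_c|^2=q_c$.
\epf

\subsection{Return to finite matrices}

We first prove that admissible records are attainable. Approximate the record by
that of a trajectory, using Lemma~\ref{suf}. The union of the spaces ${\cal V}_L$ is
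dense in ${\cal F}\ominus\mathbb C\Omega$. We can thus approximate the preparation
by one of fixed bandwidth $L$, with $\psi_0$ and the finitely many Fourier
coefficients of $g$ in ${\cal V}_L$. Choose $B$ large according to
Lemmas~\ref{cut} and \ref{wide}.

Since $\theta$ is cyclic, each of these vectors is close to some
$Y\theta/\|\theta\|$. Here $Y$ is a polynomial in $s,H\Pi_B,\Pi_L,\Pi_B,\pi_c$,
multiplied on the left by $\Pi_L$ or by $\sum_c\pi_c$. In the matrix model replace
$s$ with $X$, and $\theta/\|\theta\|$ with an independent uniformly distributed unit
vector $\chi$. This defines a preparation of bandwidth $L$. At a given time, each
component of its cut record is a form $\langle\chi,Y'\chi\rangle$, where $Y'$ is a
norm-convergent power series in the same matrices. This form differs from the
normalized trace of $Y'$ by a quantity tending to zero in probability. By
Sec.~\ref{sec:fock} it converges to its Fock value. The convergence is uniform in
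time, because the components are monotone and their limits are continuous. This
proves the first assertion of Theorem~\ref{t3}.

For the second assertion we begin with a fixed bandwidth.

\begin{lemma}\label{narrow}
Let $d_L(A)$ be the supremum of the distances from the admissible cone of the
records of preparations of bandwidth $L$ and norm at most one. For fixed $L$,
$d_L(A)\to0$ in probability.
\end{lemma}

\pf
For fixed $B$, the cumulative fluxes of the cut systems are w.h.p.\ uniformly
Lipschitz in time. It is thus enough to compare records on a finite grid. Their
components there are the quadratic forms of finitely many Hermitian operators $Y_j$
on the space of preparations. Each $Y_j$ is a matrix of fixed size whose entries
are norm-convergent power series in the operators of Sec.~\ref{sec:fock}.

The set of values of these forms on the unit ball has the support function
$\lambda\mapsto\|(\sum_j\lambda_jY_j)_+\|$. By the convergence of norms, it tends to
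its Fock counterpart, uniformly for bounded $\lambda$. By the separation theorem,
w.h.p.\ every cut matrix record is close to a convex combination of cut Fock
records. For large $B$ the latter are close to admissible records, by
Lemmas~\ref{wide} and \ref{nec}. Convexity of the cone and Lemma~\ref{cut} complete
the proof.
\epf

\subsection{Wide energy windows}\label{sec:windows}

Let $0<\delta<\min(1,t_0)$. Choose a real function $\phi\in C_c^\infty(0,\delta)$ with
$\int\phi^2=1$. The \emph{smoothed record} on $[0,t_0-\delta]$ is obtained by
averaging $P(t+s)$, $p_c(t+s)$ and $q_c(t+s)$ with the weight $\phi(s)^2$.

\begin{lemma}\label{broad}
Fix $\delta$ and $\varepsilon>0$. W.h.p.\ the smoothed record of every preparation
of bandwidth $L_M$ and norm at most one is within $\varepsilon$ of an admissible
record.
\end{lemma}

\pf
For $x=\psi,g,f,u$ and $E\in2\pi\mathbb Z$ put
\[
x_E(t)=\int\phi(s)\,e^{iE(t+s)}x(t+s)\,ds .
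\]
Then $(\psi_E,g_E,f_E)$ solves (\ref{dyn}) with $H-E$ in place of $H$. Parseval's
identity on $[0,1]$ gives
\begin{equation}\label{parseval}
\sum_E|x_E(t)|^2=\int\phi(s)^2|x(t+s)|^2ds,\qquad
\sum_E|\dot x_E(t)|^2=\int\phi'(s)^2|x(t+s)|^2ds .
\end{equation}
So the smoothed record is exactly the sum of the records of these solutions.

The terms with $|E|>W_M$ contribute $o(1)$. Indeed, by (\ref{tail}) we can write
$e^{-t}x\,\mathbf 1_{t>0}=x'+x''$, where $x'$ has its frequencies in
$[-W_M/2,W_M/2]$ and $\|x''\|_{L^2}^2\le CL_M/W_M$. The contribution of $x''$ is
small by (\ref{parseval}). That of $x'$ is small because the Fourier transform of
$e^s\phi(s)$ decreases rapidly.

For $|E|\le W_M$ apply Lemmas~\ref{cut} and \ref{narrow} to $H-E$, with the
observation time $t_0-\delta$. Their proofs used (\ref{hyp}) only at $E=0$. They thus
hold along any sequence of these shifts, and hence uniformly in $E$. Given
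$\eta>0$, there is consequently a fixed $L\ge\eta^{-2}$ such that, for large $M$, the
medians of
\begin{equation}\label{good}
\|(1-\Pi_L)R(i)A\|\qquad\text{and}\qquad d_L(A),
\end{equation}
both formed with $H-E$, are below $\eta/2$ for every $E$. Both are Lipschitz
functions of $A$, the second by (\ref{lip}). By Gaussian concentration
\cite{Vershynin}, each exceeds $\eta$ with probability at most $2e^{-c\eta^2M}$.
Since $\ln W_M=o(M)$, w.h.p.\ none of them does.

Put
\[
Q_E=\|\psi_E(0)\|^2+\|\dot\psi_E(0)\|^2+|u_E(0)|^2
+\int_0^{t_0-\delta}\bigl(|g_E|^2+|\dot g_E|^2\bigr)dt .
\]
By (\ref{parseval}), $\sum_EQ_E\le C_\delta$. The equation of motion can be written
as $\psi_E=R(i)(\psi_E-\dot\psi_E+\frac12Au_E)$. The first bound in (\ref{good}) then
gives $\|(1-\Pi_L)\psi_E(0)\|\le C\eta\sqrt{Q_E}$. Integration by parts shows that
the harmonics of $g_E$ with $|\omega|>L$ have total norm at most $C\sqrt{Q_E/L}$.
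Thus $(\psi_E(0),g_E)$ is within $C\eta\sqrt{Q_E}$ of a preparation of bandwidth
$L$. By the second bound in (\ref{good}), its record is within $C\eta Q_E$ of the
admissible cone. Sum over $E$ and take $\eta$ small.
\epf

By a diagonal choice there are events, of probability tending to one, on which the
error in Lemma~\ref{broad} tends to zero for each $\delta$ of a fixed sequence
$\delta\to0$. Call the realizations of $A$ in these events \emph{typical}.

Suppose that a record ${\cal R}$ is a limit of records of preparations of bandwidth
$L_M$, along typical realizations with $M\to\infty$. These preparations have bounded
norms. By Lemmas~\ref{broad} and \ref{closed}, the smoothed versions of ${\cal R}$
are admissible. Prolong them to $[0,t_0]$ by (\ref{exprec}) with $\alpha=1$. They
converge to ${\cal R}$ as $\delta\to0$, so ${\cal R}$ is admissible. Any record that
is not forbidden is a limit of this kind. This completes the proof of
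Theorem~\ref{t3}.

\section{Decay rates and resonance widths}

\subsection{The criterion}

We now prove Theorem~\ref{t1}. Let $p_c=0$ and $q_c=\gamma_cP$, with
$\sum_c\gamma_c=\gamma$. Substitute $a=\alpha P$ in (\ref{adm}) and use
(\ref{sigma0}). The record is admissible exactly when some function
$\alpha:[0,t_0]\to[0,1]$ satisfies
\begin{equation}\label{partial}
d\alpha\ge\sum_c\bigl(\sqrt{\mu_c}-\sqrt{\gamma_ch_c(\alpha)}\bigr)^2dt .
\end{equation}
For every $y>y_*$ we have the identity
\begin{equation}\label{square}
\bigl(\sqrt{\mu_c}-\sqrt{\gamma_ch_c(\alpha)}\bigr)^2
=(y-\alpha)\Bigl(\frac{\mu_c}{h_c(y)}-\gamma_c\Bigr)
+\biggl(\sqrt{\frac{\mu_ch_c(\alpha)}{h_c(y)}}-\sqrt{\gamma_ch_c(y)}\biggr)^2 .
\end{equation}
Hence the sum in (\ref{partial}) is at least $\Lambda(\alpha,\gamma)$. The last
square vanishes for
\begin{equation}\label{opt}
\gamma_c=\mu_ch_c(\alpha)/h_c(y)^2 .
\end{equation}
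If $\alpha,\gamma>0$, we can choose $y$ so that these rates add up to $\gamma$. Then
$\Lambda$ is the minimum of the sum in (\ref{partial}) over all divisions of
$\gamma$. The same holds when $\alpha\gamma=0$. Indeed, the minimum is continuous,
and $\Lambda$, a finite supremum of affine functions of each variable, is continuous
in each variable separately.

This representation shows that $\Lambda$ is jointly continuous, that
$0\le\Lambda\le1+C\gamma(1+\alpha)$, and that $\Lambda-\gamma\alpha$ is nonincreasing
in $\alpha$. So (\ref{ode}) has a unique solution, and this solution lies below
every nonnegative function with $d\alpha\ge\Lambda\,dt$. It follows that
$\alpha(t_0)\le1$ if and only if $P$ belongs to an admissible record with $p_c=0$.

If it does, Theorem~\ref{t3} provides preparations with $\|g\|\to0$ and
$\|\psi_0\|\to1$. Dropping $g$ and normalizing $\psi_0$ shows that $P$ is attainable.
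Conversely, suppose that $P$ is not forbidden. Then it is a uniform limit of
survival probabilities along typical realizations. The cumulative outgoing fluxes
are nondecreasing, and their sum tends uniformly to $1-P$. Along a subsequence they
converge uniformly to absolutely continuous functions. The limiting record is
admissible by Sec.~\ref{sec:windows}. Theorem~\ref{t1} is proved.

\subsection{Long observation times}

The function $\Lambda(\alpha,\gamma)$ vanishes exactly when $\gamma=\Gamma(\alpha)$.
A pure exponential $e^{-\gamma t}$ is thus attainable for all $t_0$ if and only if
$\Gamma(1)\le\gamma\le\Gamma(0+)$, that is, if $\gamma$ lies in the support of the
width distribution. Any other rate can be maintained exactly for the time
$\int_0^1d\alpha/\Lambda(\alpha,\gamma)$. In particular $\Lambda(\alpha,0)=1$, so the
decay can be suppressed completely for the time $t_H/M$, whatever the couplings.

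An incoherent mixture of exponentials with rates in this support has a
nonincreasing $\gamma(t)$. It satisfies the criterion with
$\alpha=\Gamma^{-1}(\gamma(t))$ and $\Lambda=0$. All these mixtures are attainable,
but they do not exhaust the attainable laws.

We turn to (\ref{pmax}). By (\ref{sigma0}) and (\ref{square}), an admissible record
without incoming flux satisfies, for every $y>y_*$,
\begin{equation}\label{linear}
y\,dP-da\le-\Gamma(y)\,(yP-a)\,dt .
\end{equation}
For a constant $y>1$ and $P_0\le1$ this gives
\[
(y-1)P(t)\le yP(t)-a(t)\le y\,e^{-\Gamma(y)t}.
\]
Now take any states along typical realizations, with survival probabilities $P_n$.
For fixed $\delta$ their smoothed records are uniformly Lipschitz. All their limit
points are admissible, by Lemmas~\ref{broad} and \ref{closed}. The smoothed value
of $P_n$ at $t-\delta$ is at least $P_n(t)$. Letting $\delta\to0$ gives the upper
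bound in (\ref{pmax}).

For $t\le1$ this bound is reached with $\gamma=0$. For $t>1$ use the rates
(\ref{opt}) with a constant $y>1$, and take equality in (\ref{partial}). Then
(\ref{linear}) is an equality, and
\begin{equation}\label{optalpha}
\dot\alpha=(y-\alpha)^2\,|\Gamma'(y)| .
\end{equation}
Starting from $0$, the function $\alpha$ reaches $1$ at the time
$t=[y(y-1)|\Gamma'(y)|]^{-1}$. At this time $(y-1)P=ye^{-\Gamma(y)t}$. The time $t$
tends to $\infty$ as $y\to1$ and to $1$ as $y\to\infty$, so every $t>1$ is covered.
This proves (\ref{pmax}).

At perfect coupling $\Gamma(y)=1/y$, and for $t\ge1$ the infimum is $te^{1-t}$. This
value agrees with the edge of the singular value density found in
\cite{Beenakker} for products of independent truncated unitary matrices.

\subsection{Short formation times}

Theorem~\ref{t3} also explains why only the Weisskopf width appears in the
semiclassical decay law of \cite{Sokolov}, which is the response to an instantaneous
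pulse. Consider an admissible record with $P_0=0$. Let the incoming flux have total
weight one and vanish after a time $t_f\le\frac14$. Since
$\zeta=r_c\xi+\sqrt{T_c}\,g$, the vectors in (\ref{constr}) satisfy
\[
p-q-F_c=2\sqrt{T_c}\,\langle g,\bb\rangle-T_c|\bb|^2-|\xi-\ba-r_c\bb|^2 .
\]
Hence $db\le2(\gamma_Wb\sum_cp_c)^{1/2}dt$, and so $b\le4\gamma_Wt_f$ up to the time
$t_f$. Afterwards apply (\ref{linear}) with $y=1\pm\sqrt{t_f}$, noting that
$yP-a=(y-1)P+b$. The two inequalities give
\[
\bigl|P(t_f+t)-P(t_f)\,e^{-\gamma_Wt}\bigr|\le C\sqrt{t_f}\,.
\]
In the limit considered here, a state formed by a short pulse thus decays at the
Weisskopf rate, however its wavefront is shaped.

\subsection{Mean lifetime}

Let $y_0$ be a minimizer in (\ref{tmax}). Since $G'=\Gamma$, we have
$G(y_0)=y_0\Gamma(y_0)$. Let $y(t)$ solve $\dot y=-G(y)$ with $y(0)=y_0$. It
decreases to $1$. For an admissible record without incoming flux and with $P_0\le1$,
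put $V=(yP-a)/G(y)\ge0$. Inequality (\ref{linear}) came from a pointwise bound on
$\sigma_c$, so it holds for a time-dependent $y$ as well. It gives $dV\le-P\,dt$.
Therefore
\[
\int_0^{t_0}P\,dt\le V(0)\le\frac{y_0}{G(y_0)}=t_* .
\]
The bound passes to the matrix model as in the proof of (\ref{pmax}). The smoothing
costs at most $\delta$.

To see that it is sharp, take $\alpha=y-G(y)/\Gamma(y)$ along the same $y(t)$, with
the rates (\ref{opt}). This function starts at $0$, satisfies (\ref{optalpha}) and
increases to $1$. The corresponding law is attainable for every $t_0$, and
$\dot V=-P$ with $V(0)=t_*$. The function $P$ is integrable and nonincreasing, so
$V=P/\Gamma(y)\to0$. Hence $\int_0^\infty P\,dt=t_*$. At perfect coupling
$G(y)=\ln y$ and $t_*=e$. Theorem~\ref{t2} is proved.

For comparison, a mixture of exponentials with rates in the support of the width
distribution has a mean lifetime of at most $1/\gamma_W$. At perfect coupling the
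interference of resonances increases this limit by the factor $e$.

\section{Conclusions}

We have determined the attainable decay laws, and more generally the attainable
flux profiles, of the Gaussian model with many open channels on the Weisskopf time
scale. The result is the same with and without time-reversal symmetry, and it does
not depend on the level correlations. The averaged decay law on this scale contains
only the lower edge of the width distribution. The set of all possible decay laws
is governed by the whole distribution, through Eq.~(\ref{ode}).

The theorems take $M\to\infty$ at a fixed time in units of $t_H/M$, and they give no
rate of convergence. They do not cover a fixed number of channels, a finite ratio
$M/N$, non-Gaussian amplitudes, or times comparable with $t_H$.

\end{document}
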